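# A SHORT PROOF FOR WOLFE'S SIMPLEX METHOD FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The termination theorems for Wolfe's method of convex quadratic programming are proved by making three substitutions in the objective row of the simplex tableau. No duality theorem is used. The hypotheses are Wolfe's: feasible, non-degenerate constraints and, for the short form, a zero linear term or a positive definite quadratic part. The same substitutions, preceded by the optimality criterion of linear programming, prove his Theorem 3.

On degenerate data the long form can halt although the problem has a solution. With a different linear form and the usual precautions for degenerate bases, it is shown to handle every feasible convex problem.

## CONTENTS

1. Introduction
2. Preliminaries
3. The Computation
4. Example
5. Proofs
6. Computation with Degenerate Data

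## 1. INTRODUCTION

Let $A$ be an $m$ by $n$ matrix, $b$ a column, $p$ a row, and $C$ a symmetric positive semidefinite matrix of order $n$. A prime denotes transposition. The *problem for $\lambda\ge0$* is

$$\text{minimize}\quad f(\lambda,x)=\lambda px+\tfrac12x'Cx\quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{1}$$

Throughout, the constraints are assumed feasible and free of redundant equations, so that $A$ has rank $m$.

Wolfe [1], building on Barankin and Dorfman [2] and Markowitz [3], showed that the simplex method solves (1) if one restriction is placed on the entering variable. His "short form" treats a single $\lambda$, and his "long form" treats all $\lambda\ge0$. The difficulty is to show that the restriction does not stop the computation too early.

He does this through Theorem 3 of [1]. Its proof divides the indices into three classes, partitions the constraints into blocks, and forms the dual program. It then works through seven dual relations in two multiplier vectors, $r$ and $s$. The textbook proofs known to me, such as that of [4], follow this plan.

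The present proof rests on one observation. The objective row of a tableau is an identity, valid at infeasible points too, and its own coefficients may be substituted into it. Three substitutions (Lemma 3) replace the partition, the dual program, and the vector $s$. They also require no assumption on degeneracy. The table lists the results.

| | Short form | Long form | Amended long form |
|---|---|---|---|
| Conditions | $\lambda=0$ or $C$ definite | $C$ semidefinite | $C$ semidefinite |
| Degenerate bases | allowed, with the lexicographic rule | excluded, as in [1] | allowed, with the rules of Section 6 |
| Result | solution for one $\lambda$ | solutions for all $\lambda\ge0$ | solutions for all $\lambda\ge0$, or a ray proving unboundedness |
| Steps | at most $\binom{3n}{n}$ | at most $\binom{2n}{n}$ | finitely many |
| Theorems | 1 and 4 | 2 | 4 |

The vector $r$, and the idea of forcing $r'Cr=0$, are Wolfe's. Checking the sign of a scalar product term by term, as in (7) below, is a familiar device in complementarity theory [5, Chapter 3]. The linear form used in Section 6 is suggested by Minty's parametrization of a monotone relation [6]. Other algorithms for degenerate or singular parametric problems appear in [7] and [8]. Bouzitat [9, 10] has also re-examined Wolfe's method; I have not had the full texts of those papers and claim no priority over them.

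## 2. PRELIMINARIES

Two standard facts are proved for completeness.

**LEMMA 1.** *If $r'Cr=0$, then $Cr=0$.*

Proof: Write $C=B'B$. Then $|Br|^2=0$, so $Cr=B'Br=0$. ∎

**LEMMA 2.** *If $x,v\ge0$, $Ax=b$, $v=Cx+A'u+\lambda p'$ and $v'x=0$, then $x$ solves the problem for $\lambda$.*

Proof: If $y\ge0$ and $Ay=b$, then $A(y-x)=0$, and hence

$$f(\lambda,y)-f(\lambda,x)=v'(y-x)+\tfrac12(y-x)'C(y-x)\ge v'y\ge0.\qquad∎$$

Both forms of the method minimize a linear form $\ell$ on a system

$$Ax=b,\qquad v=Cx+A'u+Qw-g, \tag{2}$$

where $Q$ is a given matrix and $g$ a given column. A *solution* of (2) may have components of either sign; it is *feasible* if $x,v,w\ge0$. Thus any $x$ with $Ax=b$, together with any $u$ and $w$, determines a solution.

We recall the simplex step. A *basis* is a set of $m+n$ variables whose columns in (2) are independent. As in [1], every basis used contains the $m$ unrestricted variables $u$. Eliminating the basic variables from $\ell$ gives the *objective row*

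$$\ell=\zeta+a'x+r'v+c'w\qquad\text{for every solution of (2).} \tag{3}$$

The basic variables have coefficient zero in (3), and $\zeta$ is the value of $\ell$ at the basic solution.

A *step* from a feasible basis raises one nonbasic variable whose coefficient is negative, holding the other nonbasic variables at zero. The solution moves along an *edge* on which $\ell$ decreases. Either the edge is an infinite ray, or it ends at a new feasible basis.

A feasible basis is *non-degenerate* if its $n$ variables other than $u$ are positive. Every edge leaving it then has positive length. Wolfe's standing assumption [1, Sections 2 and 3] implies that all bases met are non-degenerate.

## 3. THE COMPUTATION

Call $x_j$ and $v_j$ *partners*. Wolfe's restriction is that a variable may not enter while its partner is basic. All other nonbasic variables are *admissible*. The computation *halts* if no admissible variable has a negative coefficient in (3).

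The first basis will contain no two partners. By induction, one member of each pair is then held at zero throughout each step, so that

$$v'x=0\quad\text{at every point of every edge traversed.} \tag{4}$$

### SHORT FORM

**Initiation.** In (2) take $w=Z$, an $n$-vector, with $g=-\lambda p'$ and $Q=E$, a diagonal matrix with diagonal entries $\pm1$. Find a basic feasible solution of $Ax=b$, $x\ge0$ by linear programming. Put $u=0$ and $v=0$, and choose the signs in $E$ to make $Z\ge0$.

Starting from the basic $x_j$ and all the $Z_j$, bring in the components of $u$ one at a time. Since the columns of $A'$ are independent, each can be moved in a direction that drives out a sign-restricted variable. The resulting basis is feasible, contains $u$, and contains no two partners. Nothing else about it will be used.

**Recursion.** While $Z\ne0$, take steps with admissible variables for $\ell=\sum_j Z_j$.

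**Termination.**

**THEOREM 1.** *Suppose that $\lambda=0$ or $C$ is positive definite, and that the bases met are non-degenerate. Then $Z=0$ is reached in at most $\binom{3n}{n}$ steps, and the final $x$ solves the problem for $\lambda$.*

### LONG FORM

**Initiation.** Run the short form with $\lambda=0$. Its last basis, being non-degenerate, contains no $Z_j$. Delete $Z$ and adjoin a nonbasic variable $\mu$, so that in (2) we have $w=\mu$, $Q=p'$ and $g=0$.

**Recursion.** Take steps with admissible variables for $\ell=-\mu$.

**Termination.**

**THEOREM 2.** *Suppose that the bases met are non-degenerate. Then the recursion never halts, and it finds a ray in at most $\binom{2n}{n}$ steps. Its successive basic solutions have values $0=\mu^0<\dots<\mu^K$. Let $x^0,\dots,x^K$ be their $x$-parts, and let $x^\infty$ be the change in $x$ per unit of $\mu$ on the ray. The problem for $\lambda$ is solved by*

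$$x=\frac{(\mu^{k+1}-\lambda)\,x^k+(\lambda-\mu^k)\,x^{k+1}}{\mu^{k+1}-\mu^k}\qquad\text{if }\mu^k\le\lambda\le\mu^{k+1}, \tag{5}$$

$$x=x^K+(\lambda-\mu^K)\,x^\infty\qquad\text{if }\lambda\ge\mu^K. \tag{6}$$

Wolfe's statement allows a second outcome: a halt at $\mu=0$, with the problem unbounded for every $\lambda>0$. Theorem 2 implies his statement, and shows that this outcome cannot occur under his non-degeneracy assumption. Unbounded problems therefore always lead to degenerate bases. They are covered in Section 6.

## 4. EXAMPLE

This example shows what a halt looks like, and why Theorem 2 needs its hypothesis. Take $C=0$ and minimize $\lambda x_1$ subject to $x_1+x_2=1$, $x\ge0$. The equations of the long form are

$$x_1+x_2=1,\qquad v_1=u+\mu,\qquad v_2=u.$$

The basis $\{u,x_1,v_2\}$ is feasible, contains no two partners, and solves the problem for $\lambda=0$. It is degenerate, since $v_2=0$.

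The variable $\mu$ enters and $v_2$ leaves, with no tie to be broken. The objective row becomes

$$-\mu=-v_1+v_2 .$$

Since $x_1$ is basic, $v_1$ is not admissible, and the computation halts. Here $r=(-1,1)'$ satisfies $Ar=0$, $Cr=0$ and $\zeta=r'g=0$. These three relations will be shown to hold at every halt of either form.

The point $x=(0,1)'$ solves this problem for every $\lambda\ge0$. At a degenerate basis, therefore, a halt does not imply unboundedness.

## 5. PROOFS

Suppose the computation halts at a basic solution with $x$-part $\bar x$. The objective row then satisfies

$$a'\bar x=0,\qquad a'r\ge0. \tag{7}$$

The first relation holds because basic variables have coefficient zero. For the second, consider a term $a_jr_j$. If $x_j$ or $v_j$ is basic, one factor is zero. Otherwise both variables are admissible, and both factors are non-negative.

**LEMMA 3.** *Suppose that an identity (3) holds for $\ell=qw$, where $q$ is a row, and that (7) holds for some $\bar x$ with $A\bar x=b$. Then*

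$$Ar=0,\qquad Cr=0,\qquad \zeta=r'g.$$

Proof: We make three substitutions in (3), letting $v$ follow from (2) each time.

(i) Add $Ar$ to $u$. The left side is unchanged and the right side gains $|Ar|^2$. Hence $Ar=0$.

(ii) Add $r$ to $x$, which preserves $Ax=b$ by (i). The left side is unchanged and the right side gains $a'r+r'Cr$. Both terms are non-negative, so $r'Cr=0$, and $Cr=0$ by Lemma 1.

(iii) Put $x=\bar x$, $u=0$, $w=0$. This gives $0=\zeta+r'(C\bar x-g)=\zeta-r'g$. ∎

**Proof of Theorem 1.** The form $\sum Z_j$ is non-negative, so no edge is a ray. It decreases strictly, so none of the at most $\binom{3n}{n}$ bases recurs. Within that many steps we therefore reach either $Z=0$ or a halt.

At a halt, Lemma 3 gives $\sum Z_j=-\lambda pr$ and $Cr=0$. By hypothesis, either $\lambda=0$, or $C$ is definite and so $r=0$. Thus $Z=0$ in this case too. Now (4) and Lemma 2 show that $x$ solves the problem. ∎

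**Proof of Theorem 2.** At a halt, Lemma 3 with $g=0$ would give $\mu=0$. By non-degeneracy $\mu$ would be nonbasic. It would then be admissible with coefficient $-1$, which is impossible at a halt.

Thus $\mu$ increases strictly at every step, and no basis recurs. Every basis after the first consists of $u$, $\mu$, and $n-1$ of the $2n$ variables $x_j,v_j$. A ray is therefore found in at most $1+\binom{2n}{n-1}\le\binom{2n}{n}$ steps.

By (4) and Lemma 2, each point of the path traversed solves the problem for $\lambda=\mu$. Formulas (5) and (6) describe this path with $\mu$ as parameter. ∎

This completes the justification of the method. Wolfe's Theorem 3 was not needed, but it too follows from Lemma 3, in its full generality. (His row vector $r$ is our $r'$.)

**THEOREM 3.** *Let $Q$, $q$ and $g$ be arbitrary. Let $(\bar x,\bar v,\bar u,\bar w)$ be a feasible solution of (2) with $\bar v'\bar x=0$. Suppose that it minimizes $qw$ among the feasible solutions satisfying*

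$$v_j=0\ \text{ wherever }\bar x_j>0,\qquad x_j=0\ \text{ wherever }\bar v_j>0. \tag{8}$$

*Then there is an $r$ with $Ar=0$, $Cr=0$ and $q\bar w=r'g$.*

Proof: Since no tableau is given, we obtain (3) from the optimality criterion of linear programming [11]. It says that if $\bar z$ minimizes a linear form $\ell$ subject to $Dz=e$ and $z_i\ge0$ $(i\in I)$, then there are a vector $y$ and numbers $k_i\ge0$, with $k_i\bar z_i=0$, such that

$$\ell(z)=\ell(\bar z)+y'(Dz-e)+\sum_{i\in I}k_iz_i\qquad\text{for all }z.$$

Apply this with the equations (2) and (8). On solutions of (2) it is an identity (3) with $\zeta=q\bar w$, the multipliers of (8) being included in $a$ and $r$.

If $\bar x_j>0$, then $x_j$ is not fixed by (8), so $a_j=0$. Likewise $r_j=0$ if $\bar v_j>0$. For the remaining $j$, neither partner is fixed, so $a_j,r_j\ge0$. Hence (7) holds, and Lemma 3 applies. ∎

## 6. COMPUTATION WITH DEGENERATE DATA

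We now drop the assumption of non-degeneracy; nothing above depends on this section. We use the lexicographic rule of [12]. Started at any feasible basis, this rule breaks ties for the leaving variable so that no basis recurs, whichever variables with negative coefficients are entered.

The short form needs no other change. The *amended long form* uses this rule and differs from the long form in two further respects.

(a) Its recursion minimizes $\ell=px-\mu$ instead of $-\mu$.

(b) Any $Z_j$ still basic after the initiation is retained and held at zero in the usual way. If an entering variable would change some $Z_j$, exchange the two in a step of length zero, delete that $Z_j$, and restart the lexicographic rule.

**THEOREM 4.** *With the lexicographic rule, Theorem 1 holds without non-degeneracy. Moreover, for every feasible problem (1) with $C$ positive semidefinite, the amended long form finds a ray in finitely many steps, and one of the following holds.*

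*(i) The value of $\mu$ increases on the ray. After steps of length zero and initial edges with $\mu=0$ are omitted, (5) and (6) solve the problem for all $\lambda\ge0$.*

*(ii) The value of $\mu$ is zero on the ray, and $f(\lambda,x)\to-\infty$ along it for every $\lambda>0$.*

Proof: The proof of Theorem 1 used non-degeneracy only to keep bases from recurring. This gives the first assertion.

Suppose the amended recursion halts. The retained $Z_j$ are basic, so the objective row reads

$$px-\mu=\zeta+a'x+r'v+c\mu .$$

Here $a'r\ge0$ by (7), and $c\ge0$ because $\mu$ is either basic or admissible. Adding $Ar$ to $u$ gives $Ar=0$ as before. Now add $r$ to $x$ and $1$ to $\mu$. This adds $Cr+p'$ to $v$, and we obtain

$$pr-1=a'r+r'Cr+pr+c\ \ge\ pr,$$

a contradiction. So there is no halt. There are at most $n$ restarts, and no basis recurs between them. Hence a ray is reached.

By (4) and Lemma 2, each point of the path solves the problem for $\lambda=\mu$. Take two distinct points of one edge, and let $d$, $h$ and $\delta$ be the changes in $x$, $v$ and $\mu$ from the earlier point to the later. We have $Ad=0$. Also $d'h=0$, since one member of each pair stays at zero. Using (2) and the decrease of $\ell$, we get

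$$d'Cd+\delta\,pd=0,\qquad pd<\delta .$$

If $\delta<0$, then $\delta\,pd>0$, which is impossible. Thus $\mu$ never decreases.

If $\delta=0$, then $Cd=0$ and $pd<0$, and

$$f(\lambda,x+td)=f(\lambda,x)+\lambda t\,pd. \tag{9}$$

Both points solve the problem for the same $\lambda=\mu$, so (9) forces $\mu=0$. If the final ray is of this kind, (9) gives (ii). Otherwise $\mu$ increases strictly, and without bound, along the edges that were not omitted. This gives (i). ∎

At the basis where the example of Section 4 halted, the amended objective row is

$$px-\mu=1-x_2-v_1+v_2 .$$

Now $x_2$ enters and $x_1$ leaves. The variable $v_1$ becomes admissible and generates the ray $x=(0,1)'$, $\mu=v_1\ge0$, which solves the problem for every $\lambda\ge0$.

## REFERENCES

(The proofs rely on item 11 only in Theorem 3, and on item 12 only in Theorem 4.)

[1] Wolfe, P., The Simplex Method for Quadratic Programming, RAND Paper P-1205 (revised 1959); Econometrica 27, 382–398 (1959).

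[2] Barankin, E. W. and R. Dorfman, On Quadratic Programming, University of California Publications in Statistics 2, 285–318 (1958).

[3] Markowitz, H., The Optimization of a Quadratic Function Subject to Linear Constraints, Naval Research Logistics Quarterly 3, 111–133 (1956).

[4] Künzi, H. P. and W. Krelle, Nichtlineare Programmierung, Springer (1962).

[5] Cottle, R. W., J.-S. Pang and R. E. Stone, The Linear Complementarity Problem, Academic Press (1992).

[6] Minty, G. J., Monotone (Nonlinear) Operators in Hilbert Space, Duke Mathematical Journal 29, 341–346 (1962).

[7] Arseneau, L. and M. J. Best, Resolution of Degenerate Critical Parameter Values in Parametric Quadratic Programming, Report CORR 99-47, University of Waterloo (1999).

[8] Gärtner, B., J. Giesen, M. Jaggi and T. Welsch, A Combinatorial Algorithm to Compute Regularization Paths, arXiv:0903.4856 (2009).

[9] Bouzitat, J., Note sur la méthode de Wolfe en programmation quadratique, RAIRO Recherche opérationnelle 11, 239–241 (1977).

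[10] Bouzitat, J., Sur la méthode de Wolfe et la méthode de Dantzig en programmation quadratique convexe, RAIRO Recherche opérationnelle 13, 151–184 (1979).

[11] Goldman, A. J. and A. W. Tucker, Theory of Linear Programming, in Linear Inequalities and Related Systems, Princeton University Press, 53–97 (1956).

[12] Dantzig, G. B., A. Orden and P. Wolfe, The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints, Pacific Journal of Mathematics 5, 183–195 (1955).
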